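# On the statistical price of choosing the metric in optimal pair matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Rothenhäusler proved that after optimal pair matching, the choice of regression model has no asymptotic effect on a test of no treatment effect. This paper asks how much the choice of *matching metric* matters. We show that the regression $t$-statistic, indexed by the distance matrix, converges to a Gaussian field, and that two fixed positive definite metrics agree asymptotically only if they are proportional. Over a growing family of covariate-balancing metrics, the largest null $t$-statistic is $\{\omega+o_P(1)\}\sqrt{2\log K}$. Here $K$ is a packing number of the family and $1-\omega^2$ is the efficiency of pair matching. In particular, with $d$ covariates, the propensity scores in a confidence region yield null p-values as small as $n^{-(d-1)\omega^2/2+o_P(1)}$. Over all metrics, the largest statistic has exact order $\sqrt{\log n}$.

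## 1 Introduction

### 1.1 Motivation

Suppose that the treated units in an observational dataset are paired with controls by optimal matching [18], and that the treatment effect is then tested by regression in the matched sample. Ho et al. [11] advocated this procedure because it reduces *model dependence*. Guo and Rothenhäusler [9, Theorem 3] turned their argument into a theorem. If the outcome model is linear up to terms of size $n^{-1/2}$, then a baseline regression, a saturated regression and a data-selected regression reach the same decision with probability tending to one.

That theorem fixes the matching metric. In practice, the analyst chooses it. She may use Mahalanobis distance, standardize each covariate separately, give important covariates more weight, or match on a linear score. This paper asks what that freedom is worth. There are two plausible answers.

**(A)** The metric may be as harmless as the model. The explanation given in [9] is that matching balances every function of the covariates, and any reasonable metric does this.

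**(B)** Matching may only move the analyst's discretion from the model to the metric. Two metrics can balance the covariates equally well while selecting different controls, and each control brings its own outcome noise.

### 1.2 Outline and overview of results

Section 2 shows that (B) is correct. Every balancing metric chosen without the outcomes gives a valid test. However, a fraction $\omega^2$ of the variance of the $t$-statistic is specific to the metric, and we describe this component as a Gaussian field on the space of distance matrices.

Section 3 determines how far an analyst can move the $t$-statistic by searching over balancing metrics, including the leading constant. It also gives a critical value, of optimal order, that protects against every choice of metric.

It is well documented that matchings of similar quality can give different estimates. Morucci and Rudin [16], Morucci et al. [15] and Coker et al. [7] compute, for a given dataset, the range of conclusions over a set of acceptable matchings. Large-sample theory for pair matching has instead treated one metric at a time [1, 9, 12]. The strongest result we know is that of Jin [12], who proves root-$n$ balance for $d\le3$ under squared distances, with an estimated matrix converging to a fixed limit. To our knowledge, neither the joint distribution across metrics nor the size of the maximum has been derived before.

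The difficulty is that optimal matching is a global optimization, and that the metrics of interest may degenerate as $n$ grows. We show that the set of selected controls is a Hölder-continuous function of the metric, and that distant metrics select controls almost independently. Neither fact requires a smooth covariate density.

### 1.3 Setting

The triples $(X_i,Z_i,\epsilon_i)$ are independent draws from a fixed distribution. Here $Z_i\in\{0,1\}$ is the treatment and $X_i\in\mathbb R^d$, with $d\ge2$ fixed. Outcomes follow the locally misspecified null model of [9]:

$$Y_i=\gamma+\beta^\top X_i+g_n(X_i)+\epsilon_i .$$

We write $e(x)=P(Z=1\mid X=x)$, and $N_1,N_0$ for the numbers of treated and control units. The analyst's regression adjusts for a feature vector $\phi(X)$.

**Assumption 1.** The following hold throughout.

- (a) *Continuous covariates.* $X$ has a bounded density $f$ with bounded support.
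- (b) *Enough controls.* $p=P(Z=1)>0$, and $e(X)\le 1/2-\eta$ for some $\eta>0$.
- (c) *Local misspecification.* $\sup_x|g_n(x)|=O(n^{-1/2})$.
- (d) *Errors.* The law of $\epsilon$ given $(X,Z)$ depends only on $X$. It has mean zero, variance $\sigma^2(X)$ bounded away from zero, and a uniformly bounded fourth moment.
- (e) *Regressors.* $\phi(X)$ is bounded, its coordinates include $1$ and $X$, and $\mathrm E\{\phi(X)\phi(X)^\top\mid Z=1\}\succ0$.

Without a condition like (b), pair matching does not balance the covariates [9, 19]. Our results are stated in terms of

$$q(x)=\frac{e(x)}{1-e(x)},\qquad s^2=2\,\mathrm E\{e(X)\sigma^2(X)\},\qquad \omega^2=\frac{\mathrm E[e(X)\{1-q(X)\}\sigma^2(X)]}{s^2}\in(0,\tfrac12).$$

**Remark 1 (The meaning of $\omega$).** The pair matching estimator has asymptotic variance $s^2/p^2$. Under the null, Hahn's [10] efficiency bound for the effect on the treated is $\mathrm E\{q(X)\sigma^2(X)\}/p^2=(1-\omega^2)s^2/p^2$. Thus $\omega^2$ is the inefficiency of pair matching. If $e$ is constant, then $\omega^2=(1-2e)/(2-2e)$, which equals $3/8$ when there are four controls per treated unit.

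## 2 Large-sample dependence on the metric

### 2.1 Optimal matching under a general metric

By a *metric* we mean a nonzero positive semidefinite $d\times d$ matrix $A$, with $\|v\|_A=(v^\top Av)^{1/2}$. Optimal matching assigns distinct controls $m(i)$ to the treated units so as to minimize

$$\sum_{Z_i=1}\|X_i-X_{m(i)}\|_A .$$

Mahalanobis matching takes $A=\hat\Sigma^{-1}$, and matching on a linear score $\theta^\top x$ takes $A=\theta\theta^\top$. Our results hold however ties are broken.

Let $t_A$ be the $t$-statistic for $Z$ in the least-squares regression of $Y$ on $Z$ and $\phi(X)$ in the matched sample, using White's heteroskedasticity-consistent standard error. We set $t_A=0$ if this is undefined.

Rescaling $A$ does not change the matching. We therefore identify each metric with its unique positive multiple in

$$\mathbb A_n=\{A\succeq0:\det(I+A)=n^2\}.$$

With this scaling, the ellipsoid $\{v:v^\top(I+A)v\le1\}$ has volume proportional to $1/n$. Informally, it is the neighborhood in which a unit finds its match. Its longest semi-axis is

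$$\delta_n(A)=\lambda_{\min}(I+A)^{-1/2}.$$

This is of order $n^{-1/d}$ for a fixed positive definite matrix, and equals one for a linear score. Lemma 2 implies that the average Euclidean distance within pairs is $O_P\{\delta_n(A)\}$.

For positive definite $G,G'$, let $\rho(G,G')$ be the largest absolute logarithm of an eigenvalue of $G^{-1}G'$. This is Thompson's distance, which is invariant under $G\mapsto\Lambda^\top G\Lambda$ for invertible $\Lambda$. We compare metrics by

$$\rho_n(A,A')=\rho(I+A,I+A'),\qquad A,A'\in\mathbb A_n.$$

**Definition 1 (Balancing menus).** A deterministic sequence of sets $\mathbb B_n\subset\mathbb A_n$ is a *balancing class* if one of the following holds.

- (B1) *Close pairs.* $\sup_{A\in\mathbb B_n}\delta_n(A)\to0$.
- (B2) *Propensity scores.* $e(x)=F(\theta_0^\top x)$ for a continuous $F$ and a unit vector $\theta_0$, and $\mathbb B_n$ consists of metrics $\theta\theta^\top$ whose unit vectors $\theta$ tend to $\theta_0$ uniformly.

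A *menu* $\mathcal A_n$ is a nonempty set of metrics that may depend on $\{(X_i,Z_i)\}_{i\le n}$, but not on the outcomes. It is *balancing* if it lies in a balancing class with probability tending to one. Its *effective size* $K_n$ is the largest number of its members with pairwise $\rho_n$-distances at least one.

The metrics in a balancing class simultaneously balance any fixed bounded function of $X$ (Lemma 6). Each is also valid on its own.

**Proposition 1 (Outcome-blind metrics).** *If $\{\hat A_n\}$ is a balancing menu with one member, then $t_{\hat A_n}\rightsquigarrow N(0,1)$.*

### 2.2 Different metrics give different conclusions

Let $\mathbb S$ be the set of positive definite matrices with determinant one.

**Theorem 1 (The limit field).** *There is a continuous centered Gaussian field $G$ on $\mathbb S$ with unit variance such that, for every compact $\mathbb K\subset\mathbb S$,*

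$$(t_A)_{A\in\mathbb K}\rightsquigarrow\big(\sqrt{1-\omega^2}\,\zeta+\omega\,G(A)\big)_{A\in\mathbb K}\quad\text{in }\ell^\infty(\mathbb K),$$

*where $\zeta\sim N(0,1)$ is independent of $G$. The correlation function $r$ of $G$ is invariant under $A\mapsto\Lambda^\top A\Lambda$ whenever $\det\Lambda=1$. For some constants $c,C>0$, and with $\rho=\rho(A,A')$,*

$$c\min(\rho,1)\le1-r(A,A')\le C\rho^{1/6},\qquad |r(A,A')|\le Ce^{-c\rho}.\tag{1}$$

The theorem can be understood as follows. Under any balancing metric, a control at $x$ is selected with probability close to $q(x)$. Replacing the selection indicators by these probabilities gives the common term $\zeta$. Which controls are actually selected depends on the fine arrangement of nearby units, and a very different metric looks at different nearby units. The metric therefore acts as a random seed for a share $\omega^2$ of the variance.

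**Corollary 1 (Two analysts).** *Let $\hat A$ and $\hat A'$ converge in probability to positive definite matrices $A$ and $A'$. The probability that the level-$\alpha$ tests based on $t_{\hat A}$ and $t_{\hat A'}$ disagree converges, for each $\alpha\in(0,1)$. Its limit is zero if and only if $A$ and $A'$ are proportional.*

For example, Mahalanobis matching and Euclidean matching on standardized covariates agree asymptotically only when the covariates are uncorrelated.

## 3 Searching over metrics

### 3.1 The largest attainable statistic

We now let the analyst inspect the outcomes before choosing from her menu. The next theorem is the main result of the paper.

**Theorem 2 (The value of a search).** *Let $\mathcal A_n$ be a balancing menu whose effective size $K_n$ tends to infinity in probability. Then*

$$\frac{\sup_{A\in\mathcal A_n}t_A}{\sqrt{2\log K_n}}\xrightarrow{P}\omega,\qquad \frac{\inf_{A\in\mathcal A_n}t_A}{\sqrt{2\log K_n}}\xrightarrow{P}-\omega .$$

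*In particular, the smallest attainable p-value is $K_n^{-\omega^2+o_P(1)}$, for an effect of either sign.*

The data enter the limit only through $\omega$, and the menu only through $K_n$. The regression features $\phi$ do not enter at all. Note that $\omega$ is largest when controls are plentiful, which is the setting usually considered most favorable for matching.

### 3.2 Three searches

**Example 1 (All metrics giving close pairs).** Let $\delta_n\to0$ with $n\delta_n^d\to\infty$, and allow every metric with $\delta_n(A)\le\delta_n$. Then $K_n\asymp(n\delta_n^d)^{d-1}$, so

$$\sup t_A=\{\omega+o_P(1)\}\sqrt{2(d-1)\log(n\delta_n^d)} .$$

**Example 2 (Covariate weights).** Restrict Example 1 to diagonal matrices, and take $\delta_n=n^{-a}$ with $0<a<1/d$. Then $K_n\asymp(\log n)^{d-1}$, and we obtain a law of iterated logarithm type:

$$\sup t_A=\{\omega+o_P(1)\}\sqrt{2(d-1)\log\log n}.$$

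Genetic matching [8] also searches over covariate weights, but it does so without the outcomes. Proposition 1 covers any such search within a balancing class.

**Example 3 (Indistinguishable propensity scores).** Suppose that $e$ follows a logistic model with nonzero slope, and let $\hat\theta$ be the direction of the maximum likelihood slope. Allow matching on any score $\theta^\top x$ with $\|\theta\|=1$ and $\|\theta-\hat\theta\|\le a_n$, where $a_n\to0$ and $na_n\to\infty$. Then $K_n\asymp(na_n)^{d-1}$.

Perturbing the fitted coefficients by slightly more than $1/n$ therefore suffices to produce significance at any fixed level. If the menu consists of the scores in a Wald confidence region, then

$$\sup t_A=\{\omega+o_P(1)\}\sqrt{(d-1)\log n},$$

and the smallest p-value is $n^{-(d-1)\omega^2/2+o_P(1)}$.

**Remark 2 (Scores and distances).** By Theorem 1, the maximum over metrics with bounded condition number is $O_P(1)$. The volume calculation behind Example 1 is dominated by matrices with one very large eigenvalue, which are nearly linear scores. This complements King and Nielsen's [13] criticism of propensity score matching. Their argument concerns covariate imbalance, whereas the effect here occurs with asymptotically perfect balance and a correct regression model.

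### 3.3 A critical value for every metric

Simultaneous inference in the spirit of Berk et al. [4] requires a bound on the maximum over all choices, including metrics that do not balance the covariates.

**Theorem 3 (All metrics).** *The supremum over all metrics satisfies*

$$\omega-o_P(1)\le\frac{\sup_A|t_A|}{\sqrt{2(d-1)\log n}}\le1+o_P(1).$$

Thus the critical value $\kappa\sqrt{2(d-1)\log n}$ has Type I error tending to zero for any $\kappa>1$, however the metric was chosen. For $\kappa<\omega$, a search can make its Type I error tend to one. The only way to retain a conventional critical value without a correction for the search is to settle the metric before seeing the outcomes.

**Remark 3 (Scope).** Theorem 2 identifies the leading term only, and we make no claim about its accuracy at a given sample size. We have not identified the constant in Theorem 3, and we do not treat matching with replacement.

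## A Proofs of main results

### A.1 Notation

- *Constants.* The constants $c,C>0$ may change from line to line, but never depend on $n$ or on the metric. We let $\Omega$ be a closed ball containing the support of $X$, and put $f_1=ef$ and $f_0=(1-e)f$. The event $1\le N_1\le N_0$ fails with exponentially small probability.

- *Selected sets.* Give each unit an independent uniform mark. Among the matchings of a finite set of units with the largest possible number of pairs, minimize first the total distance and then the sum of the marks of the controls used. The resulting set of controls is almost surely unique, and we call it the *selected set*. The marks are only a proof device, since Lemma 6(a) covers all tie-breaking rules. Let $\mathcal F_n$ be generated by the covariates, treatments and marks.

- *Indicators.* $U_j^A$ indicates that $j$ belongs to the selected set of the full sample, and $W_j^A=U_j^A-(1-Z_j)q(X_j)$.

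- *Rounding.* Matrices in $\mathbb A_n$ have entries at most $n^2$, and $\rho_n(A,A')\le\|A-A'\|_{\rm op}$. Hence there is a deterministic map $A\mapsto A^\circ$ onto a set $\mathbb G_n\subset\mathbb A_n$ with $|\mathbb G_n|\le n^C$ and $\rho_n(A,A^\circ)\le n^{-10}$. We choose it to map the balancing class $\mathbb B_n$ under discussion into itself.

- *Linear statistics.* We set
$$T_*=\frac1{s\sqrt n}\sum_{j}\{Z_j-(1-Z_j)q(X_j)\}\epsilon_j,\qquad T_A=-\frac1{s\sqrt n}\sum_jW_j^{A^\circ}\epsilon_j .$$

- *Balls.* All $\rho$-balls of a given radius in the positive definite cone are isometric, and are bi-Lipschitz equivalent to a bounded Euclidean set. So a ball of radius $R$ is covered by at most $(C_R/u)^C$ balls of radius $u\le1$.

### A.2 Proof of Proposition 1

Lemma 8(b) gives $t_{\hat A_n}=T_*+T_{\hat A_n}+o_P(1)$. By Lemma 6(d), the conditional variance of this sum given $\mathcal F_n$ tends to one in probability. Lyapunov's theorem, applied conditionally, gives the result. ∎

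### A.3 Proof of Theorem 1 and Corollary 1

The normalized multiple of $A\in\mathbb K$ is $\{1+o(1)\}n^{2/d}A$, uniformly on $\mathbb K$. Hence $\mathbb K$ is a balancing class, $\rho_n\to\rho$ uniformly on $\mathbb K\times\mathbb K$, and the effective size is bounded. Lemma 8(b) gives $t_A=T_*+T_A+o_P(1)$ uniformly on $\mathbb K$.

Let $D$ be the limit in Lemma 5(c), and set $r=1-D/(2\omega^2s^2)$. We have $(W_1^A-W_1^{A'})^2=|U_1^A-U_1^{A'}|$, and rounding changes this quantity by $o(1)$ in mean, by Lemma 6(b). Lemma 6(d) therefore gives

$$\mathrm{Cov}(T_A,T_{A'}\mid\mathcal F_n)\xrightarrow{P}\omega^2r(A,A').$$

The same lemma gives the variance of $T_*$ and shows that it is asymptotically uncorrelated with each $T_A$. The finite-dimensional distributions converge by the conditional Lyapunov theorem, and Lemma 7(c) supplies asymptotic equicontinuity. This proves weak convergence to a continuous limit of the stated form.

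Invariance of $r$ follows from Lemma 5(c). The two upper bounds in (1) follow from Lemmas 6(b) and 5(b).

For the lower bound, note that $D$ satisfies the triangle inequality, being a limit of weighted $L^1$ distances. Choose $R_0$ so that $r\le1/2$ whenever $\rho\ge R_0$. By invariance, we may take $A=I$ and $A'=e^{\Theta}$, where $\Theta$ is symmetric with trace zero and $\|\Theta\|_{\rm op}=\rho>0$. Invariance also gives $D(e^{j\Theta},e^{(j+1)\Theta})=D(I,e^\Theta)$ for each $j$. With $k=\lceil R_0/\rho\rceil$,

$$\omega^2s^2\le D(I,e^{k\Theta})\le k\,D(I,e^\Theta).$$

This completes the proof of (1).

For the corollary, rescale all four matrices to have determinant one. By equicontinuity, $(t_{\hat A},t_{\hat A'})$ converges to a bivariate normal vector with standard margins and correlation $1-\omega^2\{1-r(A,A')\}$. This correlation equals one if $A=A'$, and lies in $(0,1)$ otherwise. ∎

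### A.4 Proof of Theorem 2

By Lemma 8(b) and $T_*=O_P(1)$, it suffices to study $\sup_{\mathcal A_n}T_A$. The infimum follows by changing the sign of the outcomes. Choose $K_n$ members of $\mathcal A_n$ with pairwise distances at least one.

*Upper bound.* The balls of radius two around the chosen points cover the rounded menu. By Lemma 6(d), all conditional variances are at most $\omega^2+o_P(1)$. Lemma 7(b) gives

$$\sup T_A\le\{\omega+o_P(1)\}\sqrt{2\log K_n}+O_P(1).$$

*Lower bound.* Fix a large $R$. A ball of radius $R+1$ contains at most $C_R$ of the chosen points. We can therefore retain $k\ge K_n/C_R$ of them whose roundings are at pairwise distances at least $R$. By Lemmas 5(b) and 6(d), any two distinct retained metrics satisfy

$$\mathrm{Var}(T_A-T_{A'}\mid\mathcal F_n)\ge2\{\omega^2-Ce^{-cR}-o_P(1)\},$$

uniformly over pairs.

Replace the errors by Gaussian errors with the same conditional variances. The Sudakov–Fernique and Borell–TIS inequalities show that the maximum over the retained metrics is then at least

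$$\{\omega^2-Ce^{-cR}-o_P(1)\}^{1/2}\sqrt{2\log k}-O_P(1).$$

Lemma 7(a) transfers this bound to the original errors. Since $\log k/\log K_n\to1$ in probability, letting $R\to\infty$ finishes the proof. ∎

### A.5 Proof of Examples 1–3

*Example 1.* The map $A\mapsto n^{-2/d}(I+A)$ is an isometry from the menu onto

$$\mathbb S_y=\{G\in\mathbb S:\lambda_{\min}(G)\ge e^{-2y/d}\},\qquad y=\log(n\delta_n^d).$$

Write the eigenvalues of $G\in\mathbb S_y$ as $e^{2y_i-2y/d}$, where $y_1\ge\dots\ge y_d\ge0$ and $\sum_iy_i=y$. By the Jacobian of the spectral decomposition [17, Theorem 3.2.17], the invariant measure on $\mathbb S$ has eigenvalue density proportional to

$$\prod_{i<j}\sinh(y_i-y_j)\le\exp\Big\{(d-1)y-2\sum_{i\ge2}(i-1)y_i\Big\}.$$

Integrating over $y_2,\dots,y_d$ bounds the measure of $\mathbb S_y$ by $Ce^{(d-1)y}$. For large $y$, restricting to $y_i\in[2(d-i),2(d-i)+1]$ for $i\ge2$ gives a lower bound of the same order.

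Balls of equal radius have equal measure, and the unit neighborhood of $\mathbb S_y$ lies in $\mathbb S_{y+d/2}$. Comparing volumes gives $K_n\asymp e^{(d-1)y}$. The calculation also applies with $\delta_n=1$, so $\mathbb A_n$ itself has effective size of order $n^{d-1}$.

*Example 2.* On diagonal matrices, $\rho$ is the supremum distance between the logarithms of the diagonal entries. The menu is then a $(d-1)$-dimensional simplex with side proportional to $y=(1-ad)\log n$.

*Example 3.* Let $A=(n^2-1)\theta\theta^\top$ and $A'=(n^2-1)\theta'\theta'^\top$, and let $\vartheta$ be the angle between $\theta$ and $\theta'$. The eigenvalues of $(I+A)^{-1}(I+A')$ are $e^{\pm\rho_n}$ and $d-2$ ones. Taking the trace gives

$$2\cosh\rho_n=2+(n-n^{-1})^2\sin^2\vartheta .$$

Unit separation thus corresponds to an angle of order $1/n$, and $K_n\asymp(na_n)^{d-1}$. The menu is balancing because $\hat\theta$ is consistent. With probability tending to one, the directions in a Wald region lie between two caps centered at $\hat\theta$ with radii of order $n^{-1/2}$. ∎

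### A.6 Proof of Theorem 3

The lower bound is Example 1 with $\delta_n=1/\log n$.

For the upper bound, use the notation of Lemma 8, and let $\xi_A,\Xi_A$ refer to the selected set for $A\in\mathbb G_n$. Lemma 8(a) and the Cauchy–Schwarz inequality give

$$\sup_A|t_A|\le\{1+o_P(1)\}\max_{A\in\mathbb G_n}\|\Xi_A^{-1/2}\xi_A\|+O_P(1).$$

Fix $\kappa>1$. The eigenvalues of $\Xi_A$ lie in $[c,C]$, so there is a fixed finite set $\mathcal V$ of unit vectors such that

$$\|\Xi_A^{-1/2}\xi_A\|\le\kappa\max_{v\in\mathcal V}\frac{v^\top\xi_A}{(v^\top\Xi_Av)^{1/2}} .$$

The denominator is the conditional standard deviation of the numerator. For each $v$, divide $\mathbb G_n$ into a bounded number of classes, on each of which this denominator varies by a factor of at most $\kappa$. By Section A.5, each class is covered by $Cn^{d-1}$ balls of radius two. Applying Lemma 7(b) to every class gives

$$\max_{A\in\mathbb G_n}\|\Xi_A^{-1/2}\xi_A\|\le\kappa^2\sqrt{2(d-1)\log n}+O_P(1).$$

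Now let $\kappa\downarrow1$. ∎

## B Supporting results

### B.1 Standard tools

We use the following facts [2, 5, 14].

- *Bounded differences.* If changing one of $n$ independent inputs changes $H$ by at most $C$, then $P(|H-\mathrm EH|>x)\le2e^{-2x^2/(nC^2)}$.

- *Gaussian maxima.* Let $(G_k)$ be a finite centered Gaussian family with variances at most $v^2$. Let $N(u)$ be its covering number in the $L^2$ distance.
  - Borell–TIS: each tail of $\max G_k$ about its mean is at most $e^{-x^2/(2v^2)}$.
  - Dudley: the expected maximum of $|G_k-G_l|$ over pairs within $L^2$ distance $a$ is at most $C\int_0^a\sqrt{\log N(u)}\,du$.
  - Sudakov–Fernique: if there are $m$ variables and $\mathrm{Var}(G_k-G_l)\ge2a^2$ for $k\ne l$, then $\mathrm E\max G_k$ is at least $a$ times the expected maximum of $m$ independent standard normals. The latter is $\{1+o(1)\}\sqrt{2\log m}$.

- *Poisson approximation.* On a set of probability $\pi$, a sample of $n-1$ independent points is within total variation distance $n\pi^2+\pi$ of a Poisson process whose intensity is $n$ times their law. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities.

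### B.2 Stability of the selected set

The first lemma is the classical alternating path argument.

**Lemma 1.** *Adding or deleting one unit changes the selected set by at most two elements.*

*Proof.* If there are at least as many treated units as controls both before and after the change, then all controls are selected and the claim is clear. Otherwise, every treated unit is matched in both problems.

The symmetric difference of the two optimal matchings consists of alternating paths and cycles. The selected sets differ exactly at the controls that are endpoints of paths. Consider a path that avoids the added or deleted unit. Both of its endpoints are controls, and it can be switched in either matching. The two switches have opposite effects on the total distance, and opposite nonzero effects on the sum of marks. One of them would improve an optimal matching, so no such path exists. Hence there is at most one path. ∎

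Write $\mathrm{opt}_A$ for the minimum total distance, with $\mathrm{opt}_A=0$ if $N_1>N_0$. The next proof uses hierarchical median splitting, as in [3].

**Lemma 2.** *For all $A\in\mathbb A_n$, $\mathrm E(\mathrm{opt}_A)\le Cn$.*

*Proof.* Work in an eigenbasis of $A$, with eigenvalues $\lambda_i$. Put $k_i=\lfloor\log_2\sqrt{1+\lambda_i}\rfloor$ and $k=\sum_ik_i$, so that $n/2^d\le2^k\le n$.

Start from a cube circumscribing $\Omega$ and perform $k$ rounds of splitting. In each round, cut every box perpendicular to the same axis into two parts of equal probability. Use axis $i$ in $k_i$ of the rounds. Say that the boxes present after $k-\ell$ rounds have level $\ell$.

A round along axis $i$ halves the average $i$th side length, and leaves the other averages unchanged. So the average $A$-diameter at level $\ell$ is at most $C\sum_i\sqrt{\lambda_i}\,2^{\ell-k_i}\le C2^\ell$.

A box $Q$ at level $\ell$ contains between $2^\ell$ and $2^{\ell+d}$ units in expectation. Let $E_Q$ be its number of treated units minus its number of controls. Assumption 1(b) gives $\mathrm Ee^{aE_Q}\le e^{-c2^\ell}$ for a small fixed $a>0$. Hence $\mathrm E(E_Q)_+\le Ce^{-c2^\ell}$.

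Now proceed from level zero upwards, forming as many new pairs as possible within each box. Exactly $(E_Q)_+$ treated units remain unmatched after $Q$ is processed. The expected total distance is therefore at most

$$C2^k+C\sum_{\ell\ge1}2^{k-\ell}\,2^\ell e^{-c2^{\ell-1}}\le Cn.\qquad∎$$

**Lemma 3.** *Fix $A\in\mathbb A_n$, and let $S$ be the selected set. Outside an event of probability $Ce^{-\log^2n}$, the following holds for all $\Delta\ge0$. Any matching of all treated units with total distance at most $\mathrm{opt}_A+\Delta$ uses at most $3\log^2n+Cn^{2/3}\Delta^{1/3}$ controls outside $S$.*

*Proof.* We may assume that $n$ is large and $1\le N_1\le N_0$. For treated and control sets $\mathcal T,\mathcal C$ in $\Omega$ with $1\le|\mathcal T|\le\min(n,|\mathcal C|)$, let $\mathrm{opt}(\mathcal T,\mathcal C)$ be the optimal cost. Define

$$u_x=\mathrm{opt}(\mathcal T,\mathcal C)-\mathrm{opt}(\mathcal T\setminus x,\mathcal C)\ge0,\qquad \mathrm{gap}(y;\mathcal T,\mathcal C)=\min_{x\in\mathcal T}\{\|y-x\|_A-u_x\}.$$

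The gap is the change in optimal cost when a new control at $y$ is required to be used.

*Step 1: small gaps occupy little volume.* We claim that for $0<a\le1$,

$$\mathrm{vol}\{y\in\Omega:0\le\mathrm{gap}(y;\mathcal T,\mathcal C)\le a\}\le C\sqrt a.\tag{2}$$

Order $\mathcal T$, and let $\Omega_x$ be the set of $y\in\Omega$ for which $x$ is the first minimizer. Moving $y$ towards $x$ decreases $\|y-x\|_A$ at least as fast as it decreases any $\|y-x'\|_A$. Thus $\Omega_x$ is star-shaped about $x$.

Suppose $u_x\ge\sqrt a$. Contraction towards $x$ by the factor $1/(1+\sqrt a)$ maps $\Omega_x\cap\{\|y-x\|_A\le u_x+a\}$ into $\Omega_x\cap\{\|y-x\|_A\le u_x\}$. So $\Omega_x$ contributes at most $\{(1+\sqrt a)^d-1\}\mathrm{vol}(\Omega_x)$ to (2).

Suppose instead $u_x<\sqrt a$. Then the contribution lies in $\{y\in\Omega:\|y-x\|_A\le2\sqrt a\}$. With $\lambda_1$ the largest eigenvalue of $A$, this set has volume at most

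$$C\sqrt{a/\lambda_1}\prod_{i\ge2}(1+\lambda_i)^{-1/2}\le C\sqrt a/n .$$

Summing over $x$ proves (2).

*Step 2: few unused controls have small gaps.* Now let $\mathcal T$ be the treated sample. Fix a set $\mathcal J$ of $k$ indices, and let $\mathcal C_{\mathcal J}$ be the set of controls outside $\mathcal J$. Suppose that every $j\in\mathcal J$ is a control outside $S$ with $\mathrm{gap}(X_j;\mathcal T,S)\le a$.

Then $S\subset\mathcal C_{\mathcal J}$, and both sets have optimal cost $\mathrm{opt}_A$. It follows that

$$0\le\mathrm{gap}(X_j;\mathcal T,\mathcal C_{\mathcal J})\le\mathrm{gap}(X_j;\mathcal T,S)\le a .$$

So each $X_j$, $j\in\mathcal J$, lies in a set of the form (2) determined by the units outside $\mathcal J$. By independence, this has probability at most $(C\sqrt a)^k$.

Take $a=a_k=\{k/(C_1n)\}^2$ with $C_1$ large. The union bound over $\mathcal J$ is then at most $(eCn\sqrt{a_k}/k)^k\le e^{-k}$. Hence, outside an event of the stated probability, fewer than $k$ unused controls have gap at most $a_k$, for every integer $k\in[\log^2n,n]$.

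*Step 3: counting paths.* Suppose that a matching uses $m\ge3\log^2n$ controls outside $S$, and put $k=\lfloor m/2\rfloor$. Its symmetric difference with the optimal matching consists of cycles and $m$ paths. Each path ends at one of these $m$ controls.

Switching any one component in the optimal matching increases the cost by a nonnegative amount, and these amounts sum to at most $\Delta$. For the path ending at $j$, the amount is at least $\mathrm{gap}(X_j;\mathcal T,S)$. Step 2 gives $\Delta\ge(m-k)a_k\ge cm^3/n^2$. ∎

### B.3 Local approximation

Cutting a Euclidean optimization problem into cells is a standard device [20]. Here the cells must be adapted to the metric. Write $A=B^\top B$, where $B$ has $d'=\mathrm{rank}(A)$ rows. Tile $\mathbb R^{d'}$ by cubes of side $L\ge1$, with an independent uniform shift. The preimages of these cubes under $B$ are the *cells*. Let $V_j^A$ indicate that $j$ belongs to the selected set of the units in its own cell.

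**Lemma 4.** *Uniformly over $A\in\mathbb A_n$, $\mathrm E|U_1^A-V_1^A|\le C/L+o(1)$.*

*Proof.* Assume $N_1\le N_0$. An optimal pair is split between two cells with probability at most $\sqrt d\,\|X_i-X_{m(i)}\|_A/L$. By Lemma 2, the expected number of split pairs is at most $Cn/L$.

Delete both members of every split pair. In each cell, the remaining pairs are optimal for the remaining units, since any improvement would also improve the global matching. Now restore the deleted units one at a time. By Lemma 1, $\sum_j|U_j^A-V_j^A|$ is at most five times the number of split pairs. Exchangeability gives the result. ∎

**Lemma 5.** *Let $\mathbb B_n$ be a balancing class.*

*(a) Uniformly over $A\in\mathbb B_n$, $\mathrm E|\mathrm E(W_1^A\mid X_1,Z_1)|\to0$.*

*(b) For each fixed $R$, uniformly over $A,A'\in\mathbb B_n$ with $\rho_n(A,A')\ge R$,*
$$\mathrm E|\mathrm E(W_1^AW_1^{A'}\mid X_1,Z_1)|\le Ce^{-cR}+o(1).$$

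*(c) For fixed $A,A'\in\mathbb S$, the limit $D(A,A')=\lim_n\mathrm E\{\sigma^2(X_1)|U_1^A-U_1^{A'}|\}$ exists. It satisfies $D(\Lambda^\top A\Lambda,\Lambda^\top A'\Lambda)=D(A,A')$ whenever $\det\Lambda=1$.*

*Proof.* Fix $L$, and condition on $Z_1=0$ and $X_1=x$. Let $Q$ be the cell containing $x$. Every $y\in Q\cap\Omega$ satisfies

$$(y-x)^\top(I+A)(y-x)\le CL^2,\tag{3}$$

so $P(X\in Q)\le CL^d/n$. Up to $o(1)$ in total variation, we may therefore replace the other units in one or two such cells by Poisson processes with intensities $nf_1$ and $nf_0$.

*(a)* The indicator $V_1^A$ depends on the other covariates only through $B(X_i-x)$. Because of the shift, $Bx$ is uniformly distributed within its cube.

Under (B1), the transformed processes have intensities

$$\frac n{|\det B|}f_z(x+B^{-1}v),\qquad v\in[-L,L]^d.$$

Here $n/|\det B|\to1$ and $B^{-1}v\to0$ uniformly. Translation is continuous in $L^1$. Hence these intensities may be replaced by the constants $\nu_z=f_z(x)$, with an error that is $o(1)$ after integration over $x$.

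Under (B2), $B=\sqrt{n^2-1}\,\theta^\top$. The same argument applies with $\nu_z=f_z^\theta(\theta^\top x)$, where $f_z^\theta$ is the marginal of $f_z$ along $\theta$. These marginals are uniformly bounded, and their $L^1$ moduli of continuity are at most those of $f_z$.

In the homogeneous model, let $P_1,P_0$ be the Poisson numbers of treated units and controls in the cube. By Mecke's formula [14, Theorem 4.1], a control added at a uniform position is selected with probability $\mathrm E\min(P_1,P_0)/(\nu_0L^{d'})$. Since $\nu_1\le\nu_0$, this differs from $\nu_1/\nu_0$ by

$$\frac{\mathrm E(P_1-P_0)_+}{\nu_0L^{d'}}\le\Big(\frac2{\nu_0L^{d'}}\Big)^{1/2}.$$

The integral of this bound against $f_0(x)\,dx$ is at most $CL^{-1/2}$.

Under (B1), $\nu_1/\nu_0=q(x)$. Under (B2), $\nu_1/\nu_0=\mathrm E\{q(X)\mid\theta^\top X=\theta^\top x,Z=0\}$. This is $q(x)+o(1)$ uniformly, because $q$ is a uniformly continuous function of $\theta_0^\top x$ on the support. In both cases,

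$$\mathrm E\big[(1-Z_1)\,|\mathrm E(V_1^A\mid X_1,Z_1)-q(X_1)|\big]\le CL^{-1/2}+o(1).\tag{4}$$

Apply Lemma 4 and let $L\to\infty$.

*(b)* Use independent shifts for $A$ and $A'$, and let $Q,Q'$ be the two cells containing $x$. The eigenvalues $\mu_i$ of $(I+A)^{-1}(I+A')$ have product one, so the largest is at least $e^{R/d}$. Therefore

$$\det(2I+A+A')=n^2\prod_i(1+\mu_i)\ge n^2e^{R/d}.$$

Adding the two versions of (3) gives $nP(X\in Q\cap Q')\le CL^de^{-R/(2d)}$.

If the Poisson points in $Q\cap Q'$ are deleted, the two indicators become independent given the shifts. The shifts are themselves independent, so

$$|\mathrm{Cov}(V_1^A,V_1^{A'}\mid X_1=x,Z_1=0)|\le CL^de^{-R/(2d)}+o(1).$$

By (4) and Lemma 4, the quantity in (b) is at most $CL^{-1/2}+CL^de^{-R/(2d)}+o(1)$. Take $L=e^{R/(4d^2)}$.

*(c)* Write $A=B_0^\top B_0$ and $A'=B_0'^\top B_0'$, and form cells using $n^{1/d}B_0$ and $n^{1/d}B_0'$. These differ from the normalized factors by scalars tending to one, so Lemma 4 still applies. Magnifying space about $x$ by $n^{1/d}$ and arguing as in (a) gives

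$$\mathrm E\{\sigma^2(X_1)|V_1^A-V_1^{A'}|\}\to D_L:=\int f_0(x)\sigma^2(x)\,b_L\{f_1(x),f_0(x);B_0,B_0'\}\,dx .$$

Here $b_L$ is the probability, for homogeneous Poisson processes with the given intensities, that a control added at the origin is selected in exactly one of its two cells.

By Lemma 4, every limit point of the sequence in (c) lies within $C/L$ of $D_L$. So the limit exists and equals $\lim_LD_L$. Homogeneous Poisson processes are invariant under volume-preserving linear maps. Hence $b_L$ is unchanged when $(B_0,B_0')$ is replaced by $(B_0\Lambda,B_0'\Lambda)$. ∎

### B.4 Uniformity over metrics

**Lemma 6.**

*(a) With probability tending to one, for all $A\in\mathbb A_n$, the controls in any optimal matching for $A$ differ from the selected set for $A^\circ$ in at most $7\log^2n$ elements.*

*(b) The bound*
$$\frac1n\sum_j|U_j^A-U_j^{A'}|\le C\{\rho_n(A,A')^{1/6}+n^{-1/2}\log n\}$$
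*holds in expectation for all $A,A'\in\mathbb A_n$. With probability tending to one, it holds simultaneously for all $A,A'\in\mathbb G_n$.*

*(c) For any uniformly bounded deterministic functions $w_n$, we have $n^{-1}\sum_jW_j^{A^\circ}w_n(X_j)=o_P(1)$ uniformly over $A\in\mathbb B_n$.*

*(d) Uniformly over $A,A'\in\mathbb B_n$, and up to $o_P(1)$,*
$$\mathrm{Var}(T_*\mid\mathcal F_n)=1-\omega^2,\qquad\mathrm{Cov}(T_*,T_A\mid\mathcal F_n)=0,\qquad\mathrm{Var}(T_A\mid\mathcal F_n)=\omega^2,$$
$$\mathrm{Cov}(T_A,T_{A'}\mid\mathcal F_n)=s^{-2}\,\mathrm E\{W_1^{A^\circ}W_1^{A'^\circ}\sigma^2(X_1)\}.$$

*Proof.* Suppose that $\rho_n=\rho_n(A,A')\le1$. Then $|v^\top(A-A')v|\le2\rho_n\,v^\top(I+A)v$, and therefore

$$\big|\|v\|_A-\|v\|_{A'}\big|\le\sqrt{2\rho_n}\,(\|v\|_A+\|v\|).$$

The same inequality holds with $A$ and $A'$ exchanged. Summing over pairs shows that any matching optimal for $A'$ has $A$-cost at most $\mathrm{opt}_A+\Delta$, where

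$$\Delta=C\sqrt{\rho_n}\,(\mathrm{opt}_A+\mathrm{opt}_{A'}+n).\tag{5}$$

We always have $\mathrm{opt}_A\le Cn^2$. So $\Delta\le Cn^{-3}$ for a metric and its rounding, and (a) follows from Lemma 3 and a union bound over $\mathbb G_n$. The expectation bound in (b) follows from (5), Lemmas 2 and 3, and Jensen's inequality. It is trivial when $\rho_n>1$.

By Lemma 1, replacing one unit changes at most four coordinates of $(U_j^A)_{j\le n}$. Hence any sum $\sum_jh_n(U_j^A,U_j^{A'},X_j,Z_j)$ with uniformly bounded $h_n$ has bounded differences. It is therefore within $\sqrt n\log n$ of its mean for all $A,A'\in\mathbb G_n$, with probability tending to one.

This proves the rest of (b) and the last formula in (d). Together with Lemma 5(a), it also proves (c). The other formulas in (d) follow from (c), the law of large numbers, and the identities

$$(W_j^A)^2=\{1-2q(X_j)\}W_j^A+(1-Z_j)q(X_j)\{1-q(X_j)\},\qquad e+(1-e)q^2=q.\qquad∎$$

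For the next lemma, let $b_j,c_j$ be $\mathcal F_n$-measurable and bounded by a constant, and set

$$J_A=n^{-1/2}\sum_j(b_j+c_jU_j^A)\epsilon_j,\qquad A\in\mathbb G_n.$$

**Lemma 7.**

*(a) Let $M$ be the maximum of at most $n^C$ forms $n^{-1/2}\sum_ja_j\epsilon_j$ with bounded $\mathcal F_n$-measurable coefficients. Let $M^*$ be the same maximum with independent $N\{0,\sigma^2(X_j)\}$ errors. For each $a>0$, uniformly in $x$,*
$$P(M>x+a\mid\mathcal F_n)\le P(M^*>x\mid\mathcal F_n)+o(1).$$
*The same holds with $M$ and $M^*$ exchanged.*

*(b) Let $\mathcal A\subset\mathbb G_n$ be covered by $K$ balls of radius two, and let $\mathrm{Var}(J_A\mid\mathcal F_n)\le v^2\le C$ on $\mathcal A$. Here $\mathcal A$, $K$ and $v$ may be $\mathcal F_n$-measurable. Then $\max_{\mathcal A}J_A\le v\sqrt{2\log K}+O_P(1)$.*

*(c) On any ball of fixed radius, $J_A$ is asymptotically $\rho_n$-equicontinuous in probability.*

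*Proof.* (a) We follow Chatterjee [6]. Replace the maximum of the forms $J^{(k)}$ by $\lambda^{-1}\log\sum_ke^{\lambda J^{(k)}}$, where $\lambda\ge1$. This changes it by at most $C\log n/\lambda$.

Compose this function with a smooth step from zero to one on $[x,x+a]$. The result has third derivative at most $C_a\lambda^2n^{-3/2}$ in each $\epsilon_j$. Replacing the errors by Gaussian errors one at a time therefore changes its conditional expectation by at most $C_a\lambda^2n^{-1/2}$. Take $\lambda=n^{1/6}$.

(b) By (a), we may assume that the errors are Gaussian. On the event in Lemma 6(b), the conditional $L^2$ distance between $J_A$ and $J_{A'}$ is at most $C\{\rho_n(A,A')^{1/12}+n^{-1/5}\}$.

Within a ball of fixed radius, the $L^2$ covering number at scale $u\le1$ is therefore at most $(C/u)^C$. For $u\ge Cn^{-1/5}$, this follows by covering the ball with $\rho_n$-balls of radius $cu^{12}$. For smaller $u$, it follows from $|\mathbb G_n|\le n^C$.

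By Dudley's inequality, the expected maximum over each ball is at most $C$. The Borell–TIS inequality and a union bound over the $K$ balls give

$$P\Big(\max_{\mathcal A}J_A>v\sqrt{2\log K}+C+x\ \Big|\ \mathcal F_n\Big)\le e^{-x^2/(2v^2)}.$$

(c) With Gaussian errors, the expected maximum increment over pairs with $\rho_n\le\delta$ is at most $C\int_0^{a}\sqrt{\log(C/u)}\,du$, where $a=C(\delta^{1/12}+n^{-1/5})$. This vanishes as $n\to\infty$ and then $\delta\to0$. Apply (a) to these increments. ∎

### B.5 Asymptotics of the regression statistic

Let $\psi_j=(Z_j-\tfrac12,\phi(X_j))$. For a matched sample $\mathcal M$ with regression residuals $\hat\epsilon_j$, define

$$\Gamma=\frac1n\sum_{\mathcal M}\psi_j\psi_j^\top,\qquad\Xi=\frac1n\sum_{\mathcal M}\psi_j\psi_j^\top\sigma^2(X_j),\qquad\hat\Xi=\frac1n\sum_{\mathcal M}\psi_j\psi_j^\top\hat\epsilon_j^2,$$

$$\xi=\frac1{\sqrt n}\sum_{\mathcal M}\psi_j\epsilon_j,\qquad b=\frac1{\sqrt n}\sum_{\mathcal M}\psi_jg_n(X_j).$$

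Let $v$ be the first column of $\Gamma^{-1}$. Least-squares algebra gives

$$t_A=\frac{v^\top(\xi+b)}{(v^\top\hat\Xi v)^{1/2}}.\tag{6}$$

**Lemma 8.**

*(a) The following hold uniformly over $A\in\mathbb A_n$ and all optimal matchings. The eigenvalues of $\Gamma$ and $\Xi$ lie in $[c,C]$ with probability tending to one. Also $b=O(1)$ and $\hat\Xi=\Xi+o_P(1)$. Each of $\Gamma,\Xi,\xi,b$ is within $o_P(1)$ of its value for the selected set of $A^\circ$.*

*(b) For a balancing menu with effective size $K_n$,*
$$\sup_{A\in\mathcal A_n}|t_A-T_*-T_A|=o_P\big(\sqrt{1+\log K_n}\big).$$

*Proof.* (a) The upper eigenvalue bounds and the bound on $b$ are immediate. For the lower bounds, write a linear function of $\psi_j$ as $a_0(Z_j-1)+a^\top\phi(X_j)$. Its sum of squares over the treated units is at least $cn\|a\|^2$, by Assumption 1(e). Its sum of squares over the $N_1\ge cn$ matched controls is at least $cna_0^2-Cn\|a\|^2$. A convex combination of these two bounds gives $\Gamma\succeq cI$, and $\Xi\succeq c\Gamma$.

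The fourth moment bound gives $\max_j|\epsilon_j|=O_P(n^{1/4})$. By Lemma 6(a), rounding therefore changes $\Gamma,\Xi,\xi,b$ and $n^{-1}\sum_{\mathcal M}\psi_j\psi_j^\top\epsilon_j^2$ by $o_P(1)$.

Lemma 7(b) with $K=|\mathbb G_n|$ gives $\xi=O_P(\sqrt{\log n})$ uniformly. It follows that

$$\hat\epsilon_j-\epsilon_j=g_n(X_j)-n^{-1/2}\psi_j^\top\Gamma^{-1}(\xi+b)=o_P(1)$$

uniformly in $A$ and $j$. So we may replace $\hat\epsilon_j^2$ by $\epsilon_j^2$ in $\hat\Xi$.

It remains to replace $\epsilon_j^2$ by $\sigma^2(X_j)$, uniformly over $\mathbb G_n$. For the truncated variables $\epsilon_j^21\{\epsilon_j^2\le k\}$, the conditionally centered averages are uniformly $o_P(1)$, by Hoeffding's inequality and a union bound. The remainders are dominated by a single average over all $n$ units, whose mean is at most $C/k$. Letting $k\to\infty$ proves (a).

(b) Let $w_n$ be uniformly bounded. By Lemma 6(c) and Chebyshev's inequality, the sums of $w_n(X_j)/n$ over treated units and over matched controls both equal $\mathrm E\{e(X)w_n(X)\}+o_P(1)$, uniformly over the menu. We apply this to the entries of $\phi\phi^\top$, to $\sigma^2$, and to $\sqrt n\,g_n$. It shows that $\Gamma$ converges to a block diagonal matrix, and that

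$$v\to(2/p,0,\dots,0),\qquad\Xi_{11}\to s^2/4,\qquad b_1\to0,$$

uniformly in probability. By (a) and (6),

$$t_A=2\xi_1/s+o_P(1)(1+\|\xi\|).$$

For the selected set of $A^\circ$, we have $2\xi_1/s=T_*+T_A$ exactly. Finally, Lemma 7(b), applied to each coordinate of $\pm\xi$, gives $\sup_{\mathcal A_n}\|\xi\|=O_P(\sqrt{1+\log K_n})$. ∎
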